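# Sharp limits for the operator approximation in functional mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markussen's operator approximation evaluates the restricted likelihood of a functional mixed-effects model after embedding the data in a function space. We determine how much a better embedding can achieve when $M$ curves are observed at $N$ equidistant points, there are no covariates, and the penalty is a fixed but unknown multiple of $\int (f^{(k)})^2$. Suppose that the penalty is integrated exactly. Under the $k+1$ most favourable of the $2^k$ boundary conditions, some embedding reproduces the exact variance estimates up to a vanishing fraction of a standard error if and only if $M=o(N^{4k-2-1/(2k)})$. Under natural boundary conditions with $k\ge2$ the limit is $M=o(N^{4-3/(2k)})$. The lower bounds allow nonlinear embeddings and have sharp constants. The original method, which evaluates the penalty by a Riemann sum, attains the second bound. For Brownian motion it requires $M=o(N^{1/2})$, but replacing its linear interpolation by a step function makes its likelihood exact up to a reparameterization.

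## 1. Introduction

The purpose of this paper is to find how many curves the operator approximation of Markussen [5] can handle, and how far this number can be raised by changing the way the data are embedded in function space. The errors of an approximate likelihood add up over independent curves, so a small error for one curve may dominate the inference from many.

We observe independent vectors $y_1,\ldots,y_M\in\mathbb R^N$. Each consists of the values of a latent Gaussian process at $t_n=(n-\frac12)/N$, plus independent $\mathcal N(0,\sigma^2)$ errors. The process has precision $\sigma^{-2}\lambda L$, where $L=(-1)^k\partial_t^{2k}$ on $[0,1]$. Both $\sigma^2$ and $\lambda$ are unknown. The boundary conditions are those of [5]. At each endpoint we choose a set $A$ containing exactly one of $n$ and $2k-1-n$ for every $n=0,\ldots,k-1$, and require the derivatives with orders in $A$ to vanish. The choice $A=\{k,\ldots,2k-1\}$ gives the *natural* conditions, which are of the Neumann type recommended in [5].

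Let $V$ consist of the functions in the Sobolev space $H^k$ that satisfy the conditions of order below $k$. Let $p=\dim\ker L$ and $N_*=N-p$. If $p>0$, each curve contains an unknown polynomial from $\ker L$, which the restricted likelihood eliminates. Up to a constant, $-2/M$ times the log restricted likelihood is

$$
N_*\log\sigma^2+d(\lambda)+\sigma^{-2}Q(\lambda). \tag{1}
$$

Here $d$ is a log determinant, and $Q$ is the average over the curves of the minimum over $f\in V$ of

$$
\sum_{n=1}^N\bigl(y_{mn}-f(t_n)\bigr)^2+\lambda\int_0^1 f^{(k)}(t)^2\,\mathrm dt. \tag{2}
$$

The operator approximation replaces $d$ by

$$
\tilde d(\lambda)=\sum_{\mu_j>0}\log\bigl(1+N/(\lambda\mu_j)\bigr),
$$

where $\mu_j$ are the eigenvalues of $L$. For $p=0$ this is the double integral of the Green's function used in [5]. It also replaces $Q$ by the average $\tilde Q$ of (2) evaluated at

$$
f_m=(I+\lambda L/N)^{-1}g_m,
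$$

where $g_m$ is the embedded version of $y_m$. We speak of the *integral form* if (2) is used as it stands, and of the *sum form* if its integral is replaced by $N^{-1}\sum_n f^{(k)}(t_n)^2$. The *original method* [5, Section 4] is the sum form with $g_m$ the linear interpolant of $y_m$, continued as a constant on $[0,t_1]$ and $[t_N,1]$.

By an *embedding* we mean any measurable rule that assigns functions or finite signed measures $g_1,\ldots,g_M$ to the data. It may be nonlinear and may use all the curves at once, but it must not change with the argument $\lambda$ of the likelihood. For a fixed true $\lambda$, we prove that the approximate and exact estimates agree up to a vanishing fraction of a standard error precisely under the following conditions.

| Model | Method | Condition |
|---|---|---|
| The $k+1$ best boundary conditions | Best embedding, integral form | $M=o(N^{4k-2-1/(2k)})$ |
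| Natural conditions, $k\ge2$ | Best embedding, integral form | $M=o(N^{4-3/(2k)})$ |
| Natural conditions, $k\ge2$, bounded polynomial parts | Original method, and best local embedding in sum form | $M=o(N^{4-3/(2k)})$ |
| Brownian motion | Original method | $M=o(N^{1/2})$ |

The leading constant of the error is found in every case. In the last two rows this answers the question, left open in [5, Section 3], of deriving and correcting the bias of the approximation. The lower bounds concern the choice of embedding. They do not exclude explicit bias corrections, and exact likelihoods can be computed in linear time by other means [9, 14].

Approximation of a smoothing spline by a Green's function is the subject of the equivalent kernel literature; see Silverman [11], Messer [6], Nychka [7], and Schwarz and Krivobokova [10]. We borrow from Cox [2] and Nychka [7] the idea of treating the quadrature error as a perturbation of the continuous problem. Bornemann [1] bounds the difference between a Fredholm determinant and its matrix counterpart for a bounded spectral parameter, whereas here that parameter grows like $N$. Rakêt and Markussen [8] extend the operator approximation to spatial data. We know of no earlier sharp error for the resulting estimates, and of no lower bound over embeddings.

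Section 2 collects what is needed about exact inference. Section 3 analyses the quadrature error and classifies the boundary conditions. Section 4 proves the lower bound and then treats the original method.

## 2. Exact inference in the mixed-effects model

Let $\lambda_0$ be the true parameter. By scaling we take the true $\sigma^2$ to be one. Put

$$
\ell=(N/\lambda_0)^{1/(2k)},\qquad \varepsilon=\ell/N,\qquad \theta=\log(\lambda/\lambda_0).
$$

Throughout, $\ell\to\infty$ and $\varepsilon\to0$, while $M\ge1$ varies arbitrarily with $N$. Thus $\lambda_0$ may depend on $N$ unless it is said to be fixed. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$, $M$ or $\lambda_0$. Primes on terms of the likelihood, and dots on functions, denote derivatives in $\theta$. We write

$$
\gamma_r=\frac1\pi\int_0^\infty\frac{\mathrm d\omega}{(1+\omega^{2k})^r},\qquad\text{so that}\qquad
\gamma_1=\frac1{2k\sin(\pi/2k)},\quad \gamma_{r+1}=\Bigl(1-\frac1{2kr}\Bigr)\gamma_r .
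$$

Define $\Omega$ by $z^\top\Omega z=\min\{\int (f^{(k)})^2: f\in V,\ f(t_n)=z_n\text{ for all }n\}$, and let $\omega_1,\ldots,\omega_{N_*}$ be its positive eigenvalues. With $H_\theta=(I+\lambda\Omega)^{-1}$, the terms in (1) are [13]

$$
d=\sum_j\log\bigl(1+1/(\lambda\omega_j)\bigr),\qquad Q=\frac1M\sum_m y_m^\top(I-H_\theta)y_m .
$$

Put $h_j=1/(1+\lambda_0\omega_j)$. The coordinates of $y_m$ along the corresponding eigenvectors are independent $\mathcal N(0,1/(1-h_j))$. Hence, with independent $\xi_j\sim\chi^2_M/M$,

$$
Q=\sum_j\frac{\xi_j}{1-h_j+h_j\mathrm e^{-\theta}},\qquad d=\text{const}+\sum_j\log(1-h_j+h_j\mathrm e^{-\theta}). \tag{3}
$$

We use the familiar relation

$$
\sum_j h_j^r\sim\gamma_r\ell,\qquad r=1,2, \tag{4}
$$

which is verified at the end of the proof of Theorem 1. Let $\Lambda=N_*\log Q+d$ be the profile criterion. The next result is of a standard type; compare [3, 12].

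**Proposition 1.** *There is a constant $\theta_0\in(0,\frac14]$ such that the following holds on $\Theta=[-\theta_0,\theta_0]$ with probability tending to one: $Q'$ and $Q''$ are $O(\ell)$, $\Lambda''\ge\gamma_2\ell/2$, and $\Lambda$ has a unique stationary point $\hat\theta$. Uniformly on $\Theta$,*

$$
Q/N_*=1+o_P(1),\qquad \Lambda''=\gamma_2\ell\,\bigl(1+o_P(1)+O(|\theta|)\bigr).
$$

*The estimates $\hat\theta$ and $\hat\sigma^2=Q(\hat\theta)/N_*$ are asymptotically normal about the true values, with variances $2/(M\gamma_2\ell)$ and $2/(MN)$.*

*Proof.* For $|\theta|\le1$, the first three derivatives of the $j$th terms in (3) are $O(\xi_jh_j)$ and $O(h_j)$. By (4) and Chebyshev's inequality, $Q/N_*\to1$, and $Q'$, $Q''$, $\Lambda'''$ are $O(\ell)$ with probability tending to one. At zero,

$$
Q''=\sum_j\xi_j(2h_j^2-h_j),\qquad d''=\sum_j(h_j-h_j^2),\qquad N_*(Q'/Q)^2=O_P(\ell\varepsilon),
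$$

so $\Lambda''(0)=\gamma_2\ell(1+o_P(1))$. With bars denoting averages over $j$,

$$
\Lambda'(0)=\bar\xi^{-1}\sum_j(\xi_j-1)(h_j-\bar h).
$$

By Lyapunov's theorem this is asymptotically normal with variance $2\gamma_2\ell/M$. Taylor's formula gives the claims on $\hat\theta$. Finally, $\hat\sigma^2=\bar\xi+O_P(\varepsilon|\hat\theta|)$, and the last term is $o_P((MN)^{-1/2})$. □

Let $(\tilde\theta,\tilde\sigma^2)$ be a measurably chosen stationary point of an approximate likelihood. We measure its error in units of standard errors by

$$
\mathrm{dist}^2=\frac M2\Bigl(\gamma_2\ell\,(\tilde\theta-\hat\theta)^2+N\log^2(\tilde\sigma^2/\hat\sigma^2)\Bigr),
$$

with $\mathrm{dist}=\infty$ if there is no stationary point. If $\mathrm{dist}\to0$, the two estimates are asymptotically interchangeable. If $\mathrm{dist}\to\infty$, the approximate estimate is an unbounded number of standard errors away from the truth.

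## 3. The quadrature error as an operator

Replace $f$ by $\varepsilon^{-1/2}f(\cdot/\ell)$. The interval becomes $[0,\ell]$ and the sample points become $t_n=(n-\frac12)\varepsilon$. We give $V$ the inner product $\langle f,g\rangle=\int(fg+f^{(k)}g^{(k)})$. Define $J,D:V\to L^2$ and $T:V\to\mathbb R^N$ by

$$
Jf=f,\qquad Df=f^{(k)},\qquad Tf=\{\varepsilon^{1/2}f(t_n)\}_n,
$$

and put $S=J^*J=I-D^*D$ and $B=T^*T-S$. Then

$$
\langle f,Bg\rangle=\nu(fg),\qquad \nu(F)=\varepsilon\sum_nF(t_n)-\int_0^\ell F .
$$

Criterion (2) becomes $|y-Tf|^2+\mathrm e^\theta\|Df\|^2$. With

$$
C_\theta=\bigl(S+\mathrm e^\theta(I-S)\bigr)^{-1},\qquad P_\theta=(C_\theta^{-1}+B)^{-1},
$$

its minimizer is $\hat x_\theta=P_\theta T^*y$, and $H_\theta=TP_\theta T^*$. The operator approximation is $f_\theta=C_\theta z$, where $z=(I+L)^{-1}g\in V$ does not depend on $\theta$. For $g\in L^2$ we have $z=J^*g$.

We need four elementary facts.

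(a) Uniformly in $\ell\ge1$, the norm of $V$ is equivalent to that of $H^k$, and $\sup|f|\lesssim\|f\|_{H^1}$. Integrating the squared norm of point evaluation shows that the inclusions $H^1\to L^2$ and $H^k\to H^{k-1}$ have Hilbert–Schmidt norm $O(\ell^{1/2})$.

(b) The eigenvalues of $S$ are $s_j=1/(1+\mu_j\ell^{-2k})$, and $\mu_j\sim(\pi j)^{2k}$ by Weyl's law. Hence $\operatorname{tr}S^r\sim\gamma_r\ell$ for real $r>1/(2k)$.

(c) Let $\alpha$ be bounded and 1-periodic with mean zero. Its primitive vanishes at $0$ and $N$, so integration by parts gives

$$
\int_0^\ell\alpha(t/\varepsilon)fg\,\mathrm dt=-\varepsilon\int_0^\ell\alpha_1(t/\varepsilon)(f'g+fg')\,\mathrm dt \tag{5}
$$

with $\alpha_1$ bounded. By (a), this bilinear form on $H^1\times H^1$ has Hilbert–Schmidt norm $O(\varepsilon\ell^{1/2})$.

(d) Let $b_r$ be the $r$th Bernoulli polynomial divided by $r!$, and let braces denote the fractional part. If $F^{(r)}$ is integrable, the Euler–Maclaurin formula states that

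$$
\nu(F)=\sum_{l\le r,\ l\text{ even},\ l\ge2}b_l(\tfrac12)\,\varepsilon^l\bigl[F^{(l-1)}\bigr]_0^\ell-(-\varepsilon)^r\int_0^\ell b_r(\{t/\varepsilon+\tfrac12\})F^{(r)}(t)\,\mathrm dt. \tag{6}
$$

At an endpoint, let $i$ be the smallest nonnegative integer outside $A$, and let $j$ be the smallest one outside $A$ with $j-i$ odd. The *index* of the endpoint is the even number $\min(i+j+1,2k)$. Let $q$ be the smaller of the two indices, and put

$$
\delta_0=\ell\varepsilon^{2k},\qquad\delta=\varepsilon^q+\delta_0 .
$$

The definition ensures that, at the endpoint in question,

$$
\text{if }n+n'\text{ is odd and smaller than }i+j,\text{ then }n\in A\text{ or }n'\in A. \tag{7}
$$

Finally, let $\beta(t)=(-1)^{k+1}b_k(\{t/\varepsilon+\frac12\})$ and $c_k=\int_0^1b_k^2=2\zeta(2k)/(2\pi)^{2k}$. Define $W:V\to L^2$ by $Wf=\varepsilon^k\beta f$.

**Proposition 2.** *We have $\|B\|\lesssim\varepsilon^{\min(k,2)}$ and $B=D^*W+W^*D+B_1$, where*

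$$
\|B_1\|_{\rm HS}^2+\|JD^*W\|_{\rm HS}^2+\|(I-DD^*)W\|_{\rm HS}^2\lesssim\varepsilon^2\delta. \tag{8}
$$

*Furthermore,*

$$
\operatorname{tr}(WS^rW^*)\sim c_k\gamma_{r+1}\delta_0,\qquad r=0,1,2, \tag{9}
$$

$$
\|B\|_{\rm HS}^2=2c_k\gamma_1\delta_0+o(\delta),\qquad \|DB\|_{\rm HS}^2=c_k(2\gamma_1-\gamma_2)\delta_0+o(\delta). \tag{10}
$$

*Proof.* Apply (6) with $r=k$ to $F=fg$, where $f,g\in V$. The bound on $\|B\|$ follows from (a). By (7), the boundary terms with $l<q$ vanish. The remaining ones form an operator of bounded rank and norm $O(\varepsilon^q)$. In the Leibniz expansion of $\varepsilon^k\int\beta\,(fg)^{(k)}$, the two extreme terms give $D^*W+W^*D$. The others have Hilbert–Schmidt norm $O(\varepsilon^{k+1}\ell^{1/2})$ by (c). This proves the bound on $B_1$.

For $g\in L^2$, testing against compactly supported functions gives

$$
(DJ^*g)^{(k)}=(-1)^k(g-J^*g),\qquad (g-DD^*g)^{(k)}=(-1)^kD^*g. \tag{11}
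$$

Thus $DJ^*$ and $I-DD^*$ are uniformly bounded from $L^2$ to $H^k$, and (c) gives the rest of (8).

Let $e_j$ be orthonormal eigenfunctions of $S$, so that $\int e_j^2=s_j$. By (5),

$$
\Bigl|\int(\beta^2-c_k)e_j^2\Bigr|\lesssim\min(s_j,\varepsilon s_j^{1/2})\le\varepsilon^{1/2}s_j^{3/4}.
$$

Multiplying by $\varepsilon^{2k}s_j^r$, summing and using (b) proves (9).

Put $X=D^*W$. By (8) and (9),

$$
\|X\|_{\rm HS}^2=c_k\gamma_1\delta_0+o(\delta),\qquad\|JX^*\|_{\rm HS}^2=c_k\gamma_2\delta_0+o(\delta),\qquad\|JX\|_{\rm HS}^2=o(\delta).
$$

Also $\|XS^{-1/8}\|_{\rm HS}^2\lesssim\varepsilon^{2k}\operatorname{tr}S^{3/4}\lesssim\delta_0$. The Cauchy–Schwarz and Hölder inequalities in the basis $e_j$ give

$$
|\operatorname{tr}X^2|\le\|XS^{-1/8}\|_{\rm HS}\|S^{1/8}X\|_{\rm HS}\lesssim\delta_0^{1/2}\|X\|_{\rm HS}^{3/4}\|JX\|_{\rm HS}^{1/4}=o(\delta).
$$

Now (10) follows from $B=X+X^*+B_1$ and $\|DB\|_{\rm HS}^2=\|B\|_{\rm HS}^2-\|JB\|_{\rm HS}^2$. □

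### 3.1. Explicit boundary computations

For an endpoint of index below $2k$, put $n^*=2k-1-i\in A$ and $\varphi_n=\pi n/(2k)$, and define

$$
\kappa_A=\frac{i+j+1}{k}\binom{i+j}{i}b_{i+j+1}(\tfrac12)\,\Pi_A,\qquad
\Pi_A=(-1)^{k+j+1}\prod_{n\in A\setminus\{n^*\}}\frac{\sin(\varphi_j-\varphi_n)}{\sin(\varphi_{n^*}-\varphi_n)} .
$$

Since $j\notin A$, this constant is never zero. If $q<2k$, let $\kappa$ be the sum of $\kappa_A$ over the endpoints of index $q$. If $q=2k$, let $\kappa=0$. Related products of trigonometric factors appear in the Weyl functions computed by Lunyov [4] for the clamped and natural conditions.

**Theorem 1.** *At $\theta=0$,*

$$
(d-\tilde d)'=\kappa\varepsilon^q+c_k(2\gamma_1-\gamma_2)\delta_0+o(\delta). \tag{12}
$$

*If $p=0$, then also $\tilde d-d=(2k/q)\kappa\varepsilon^q+c_k\gamma_1\delta_0+o(\delta)$. Exactly $k+1$ of the $2^k$ conditions at an endpoint have the maximal index $2k$.*

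*Proof.* Differentiation gives $(d-\tilde d)'=\operatorname{tr}S-\operatorname{tr}H_0$. The nonzero eigenvalues of $H_0$ are those of

$$
(I+B)^{-1}(S+B)=S+(I+B)^{-1}B(I-S). \tag{13}
$$

Since $(I+B)^{-1}B=B-B(I+B)^{-1}B$ and $\|B\|\to0$,

$$
(d-\tilde d)'=-\operatorname{tr}B(I-S)+(1+o(1))\|DB\|_{\rm HS}^2 .
$$

If $p=0$, then $\tilde d=-\log\det(I-S)$ and $d=-\log\det(I-H_0)$. Hence (13) gives

$$
\tilde d-d=-\log\det(I+B)=-\operatorname{tr}B+(\tfrac12+o(1))\|B\|_{\rm HS}^2 .
$$

We have $\partial_\theta C_\theta=-(I-S)$ at zero. In view of (10), both expansions follow if we show that

$$
\operatorname{tr}BC_\theta=-(2k/q)\,\kappa\varepsilon^q\,\mathrm e^{-q\theta/(2k)}+o(\delta), \tag{14}
$$

with a remainder whose $\theta$-derivative is also $o(\delta)$.

*Reduction to the half-line.* Let $G_\theta$ be the Green's function of $I+\mathrm e^\theta L$ and $\Gamma_\theta(t)=G_\theta(t,t)$. Then $\operatorname{tr}BC_\theta=\nu(\Gamma_\theta)$. Put $a=\mathrm e^{-\theta/(2k)}$. The roots of $1+(-1)^k\eta^{2k}$ with negative real part are $\eta_r=-\exp(\mathrm i(2r-k-1)\varphi_1)$, $r=1,\ldots,k$. We may write

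$$
G_\theta(s,t)=aG_\infty(a(s-t))+\sum_{r,r'=1}^{2k}c_{rr'}\chi_r(s)\chi_{r'}(t).
$$

Here $G_\infty\in C^{2k-2}(\mathbb R)$ is the Green's function of $I+L$ on the line, and the $\chi_r$ are the functions $\mathrm e^{a\eta_rt}$ and $\mathrm e^{a\eta_r(\ell-t)}$.

The boundary conditions give a linear system for the $c_{rr'}$. Up to terms that, with their $\theta$-derivatives, are exponentially small in $\ell$, it splits into two half-line systems with matrices $\{(a\eta_r)^n\}_{n\in A,\,r\le k}$. After scaling the rows, these are Vandermonde matrices with the distinct nodes $\mathrm e^{2\mathrm i\varphi_n}$, so they are invertible. Consequently, for each $n\ge1$, the functions $\Gamma_\theta^{(n)}$ and $\partial_\theta\Gamma_\theta^{(n)}$ are bounded in $L^1$ and $L^\infty$. Moreover,

$$
\Gamma_\theta^{(n)}(0)=a^{n+1}\Gamma_+^{(n)}(0)+o(1),
$$

and this relation may be differentiated in $\theta$. Here $\Gamma_+$ is the diagonal of the Green's function $G_+$ of $I+L$ on the half-line.

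For $n+n'\le2k-2$, the derivative $\partial_s^n\partial_t^{n'}G_\theta(0,0)$ vanishes whenever $n$ or $n'$ is in $A$, and likewise for $G_+$. The right endpoint is treated by reflection. By (7), the odd derivatives of $\Gamma_\theta$ of order below $q-1$ vanish at both endpoints. Now use (6) with $r=q+1$. If $q=2k$, the result is $O(\varepsilon^{2k})=o(\delta)$, as required. If $q<2k$, an endpoint of larger index contributes nothing, the integral is $O(\varepsilon^{q+1})$, and an endpoint of index $q$ contributes

$$
-2b_q(\tfrac12)\binom{q-1}{i}(a\varepsilon)^q\,\partial_s^i\partial_t^jG_+(0,0)+o(\varepsilon^q).
$$

It remains to show that $\partial_s^i\partial_t^jG_+(0,0)=\Pi_A$.

*The boundary constant.* The function $w=\partial_s^iG_+(0,\cdot)$ represents the functional $f\mapsto f^{(i)}(0)$. It is therefore a decaying solution of $w+Lw=0$, and integration by parts gives

$$
f^{(i)}(0)=\langle w,f\rangle=\sum_{r=0}^{k-1}(-1)^{k-r}w^{(2k-1-r)}(0)f^{(r)}(0).
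$$

Since $w$ also satisfies the conditions of order below $k$, we get $w^{(n)}(0)=0$ for $n\in A\setminus\{n^*\}$ and $w^{(n^*)}(0)=(-1)^{k-i}$.

As $w$ is a combination of the $\mathrm e^{\eta_rt}$, the number $(-1)^nw^{(n)}(0)$ is the value at $\varphi=\varphi_n$ of a fixed combination of the functions $\mathrm e^{\mathrm i(2r-k-1)\varphi}$. The product $\prod_{n\in A\setminus\{n^*\}}\sin(\varphi-\varphi_n)$ is such a combination and has the required zeros. By the invertibility just noted, it is the only one up to a factor. Normalizing at $n^*$ gives $w^{(j)}(0)=\Pi_A$, which proves (14).

*Counting.* Always $0\le i\le k$. Given $i$, the orders below $i$ are in $A$, and their partners above $2k-1-i$ are not. The remaining orders form pairs $\{n,2k-1-n\}$ whose members have opposite parity. The index is $2k$ exactly when $A$ contains the member of each such pair whose parity differs from that of $i$. This gives one set $A$ for each $i$.

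Finally, (12), (13) and (10) give $\operatorname{tr}H_0=\operatorname{tr}S+O(\delta)$ and $\operatorname{tr}H_0^2=\operatorname{tr}S^2+O((\ell\delta)^{1/2})$. With (b), this verifies (4). □

The theorem holds along every admissible sequence $\lambda_0$. Hence $(d-\tilde d)'=O(\delta)$ uniformly on $\Theta$, and (12) remains valid at any $\theta=o_P(1)$.

**Example.** Let $\lambda_0$ be fixed and use the same conditions at both ends. The error (12) has exact order $N^{1-2k+1/(2k)}$ for the $k+1$ conditions of index $2k$. For all the others it has the strictly larger order $N^{-q(1-1/(2k))}$.

At an endpoint of index $2<2k$ we have $i=0$ and $j=1$. Then $\Pi_A<0$ and $b_2(\frac12)=-\frac1{24}$, so $\kappa_A>0$. The natural conditions with $k\ge2$ belong to this least accurate class. For them the product telescopes to $\Pi_A=-1/(2\sin^2\varphi_1)$, and

$$
\kappa=\frac1{12k\sin^2(\pi/2k)} . \tag{15}
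$$

## 4. Limits of approximative inference

Write $Z=\tilde Q-Q$. At a stationary point of the approximate likelihood, $\tilde\sigma^2=\tilde Q/N_*$ and the function

$$
\tilde\Lambda'=\Lambda'-(d-\tilde d)'+\frac{N_*}{Q+Z}\Bigl(Z'-Z\,\frac{Q'}Q\Bigr) \tag{16}
$$

vanishes.

**Lemma 1.** *Suppose that $\sup_\Theta(|Z|+|Z'|)=O_P(\tau)$, where $\delta\lesssim\tau=o(\ell)$. With probability tending to one there is a stationary point with $\tilde\theta\in\Theta$. Every such point satisfies $\tilde\theta=o_P(1)$ and*

$$
\gamma_2\ell(\tilde\theta-\hat\theta)=(d-\tilde d-Z)'(\tilde\theta)+o_P(\tau),\qquad
\mathrm{dist}=\Bigl(\frac{M}{2\gamma_2\ell}\Bigr)^{1/2}\bigl(\gamma_2\ell|\tilde\theta-\hat\theta|+o_P(\tau)\bigr).
$$

*Proof.* By (16), $\tilde\Lambda'-\Lambda'=O_P(\tau)$ uniformly on $\Theta$. By Proposition 1, $\tilde\Lambda'$ changes sign on $\Theta$, and its zeros there are within $O_P(\tau/\ell)$ of $\hat\theta$. The first formula follows from (16) and the mean value theorem, because $Q'/Q=O_P(\varepsilon)$. The second holds because $\log(\tilde\sigma^2/\hat\sigma^2)=O_P(\tau/N)$ and $\ell=o(N)$. □

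For a quantity $u$ defined for each curve, let $\|u\|_M^2=M^{-1}\sum_m\|u_m\|^2$, with inner product $\langle\cdot,\cdot\rangle_M$. Let $r_\theta=(I-H_\theta)y$ be the exact residual and put $v_\theta=C_\theta T^*r_\theta$. The normal equation for $\hat x_\theta$ reads

$$
\mathrm e^\theta(I-S)\hat x_\theta=T^*r_\theta. \tag{17}
$$

**Lemma 2.** *For a nonrandom Hilbert–Schmidt operator $Y$ defined on $V$, put $[Y]^2=\|YJ^*\|_{\rm HS}^2+\varepsilon\|Y\|_{\rm HS}^2$. Uniformly on $\Theta$,*

$$
\|Yv_\theta\|_M=O_P([Y]),\qquad\|Y(v_\theta-v_0)\|_M=|\theta|\,O_P([Y]).
$$

*Moreover, $\|Wv_0\|_M^2=c_k(\gamma_2-\gamma_3)\delta_0+o_P(\delta_0)$.*

*Proof.* The vector $r_0$ is centred Gaussian with covariance $I-H_0$. Expanding $C_\theta$ and $r_\theta$ in geometric series gives

$$
v_\theta=\mathrm e^\theta\sum_{n,n'\ge0}(1-\mathrm e^\theta)^{n+n'}v_{nn'},\qquad v_{nn'}=(I-S)^nT^*(I-H_0)^{n'}r_0 .
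$$

The covariance of $v_{nn'}$ is at most $(I-S)^n(S+B)(I-S)^n\le S+\|B\|I$. Thus $\mathrm E\|Yv_{nn'}\|_M^2\lesssim[Y]^2$, and $\sum2^{-n-n'}\|Yv_{nn'}\|_M=O_P([Y])$. Both uniform bounds follow, since $|1-\mathrm e^\theta|\le\frac12$ on $\Theta$.

The covariance of $v_0$ is $(S+B)(I+B)^{-1}(I-S)$, which is within $O(\varepsilon)$ of $S-S^2$ in norm. By (9), $\|Wv_0\|_M^2$ has the asserted mean. Its variance is $O(\|W\|^2\|W\|_{\rm HS}^2)=O(\delta_0^2/\ell)$. □

An embedding might be chosen so that its own error cancels that of the determinant. The main theorem shows that it can cancel at most the amount $c_k(\gamma_2-\gamma_3)\delta_0$ of (12). Define

$$
\delta_*=\kappa\varepsilon^q+c_k(2\gamma_1-2\gamma_2+\gamma_3)\,\ell\varepsilon^{2k},\qquad
\mathrm{dist}_*=\Bigl(\frac M{2\gamma_2\ell}\Bigr)^{1/2}\delta_* .
$$

**Theorem 2.** *Suppose that $q=2k$ or $\kappa>0$. This covers all boundary conditions for $k\le2$, and the natural conditions for every $k$. For the integral form the following holds.*

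*(i) For every embedding and every stationary point, $\mathrm{dist}\ge(1-o_P(1))\,\mathrm{dist}_*$.*

*(ii) There is an embedding for which stationary points with $\tilde\theta\in\Theta$ exist with probability tending to one and satisfy $\mathrm{dist}=(1+o_P(1))\,\mathrm{dist}_*$.*

*Part (i) remains true if a term $R$ with $\sup_\Theta(|R|+|R'|)=o_P(\delta)$ is added to $\tilde Q$.*

*Proof.* The assumption gives $\delta_*\asymp\delta$. Let $u=f_\theta-\hat x_\theta$, so that

$$
u=C_\theta(z-T^*y+B\hat x_\theta). \tag{18}
$$

Since $\hat x_\theta$ minimizes a quadratic criterion, $Z=U+R$ with $U=\langle u,P_\theta^{-1}u\rangle_M$. On $\Theta$ we have $U\asymp\|u\|_M^2$.

Put $K=\mathrm e^\theta(I-S)$. Because $z$ does not depend on $\theta$, we have $\dot f_\theta=-C_\theta Kf_\theta$. Also $\partial_\theta\hat x_\theta=-P_\theta K\hat x_\theta$. By (17),

$$
P_\theta^{-1}\dot u=-Ku-BC_\theta Ku-Bv_\theta .
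$$

Insert this in $U'=\langle u,Ku\rangle_M+2\langle u,P_\theta^{-1}\dot u\rangle_M$. Write $B=D^*W+Y$ with $Y=W^*D+B_1$, and complete the square in $Du$. This gives the exact identity

$$
U'=\mathrm e^{-\theta}\|Wv_\theta\|_M^2-\mathrm e^{-\theta}\|\mathrm e^\theta Du+Wv_\theta\|_M^2-2\langle u,BC_\theta Ku\rangle_M-2\langle u,Yv_\theta\rangle_M. \tag{19}
$$

By (8) and (9), $[Y]^2\lesssim\varepsilon\delta$. Uniformly on $\Theta$ and in the embedding, the last two terms of (19) are therefore

$$
O(\varepsilon U)+U^{1/2}\,O_P\bigl((\varepsilon\delta)^{1/2}\bigr). \tag{20}
$$

(i) It suffices to argue on the event $\mathrm{dist}\le\mathrm{dist}_*$. There

$$
|\tilde\theta-\hat\theta|\lesssim\delta/\ell,\qquad|\log(\tilde\sigma^2/\hat\sigma^2)|\lesssim\delta/(N\ell)^{1/2}.
$$

In particular, $\tilde\theta=o_P(1)$ and $\tilde\sigma^2=1+o_P(1)$. The accuracy of $\tilde\sigma^2$ controls the otherwise arbitrary embedding, because

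$$
U(\tilde\theta)=N_*(\tilde\sigma^2-\hat\sigma^2)+Q(\hat\theta)-Q(\tilde\theta)-R(\tilde\theta)=O_P(\delta\varepsilon^{-1/2}).
$$

At $\tilde\theta$, both (20) and $ZQ'/Q$ are thus $o_P(\delta)$. Dropping the negative square in (19) and using Lemma 2 gives

$$
Z'(\tilde\theta)\le c_k(\gamma_2-\gamma_3)\delta_0+o_P(\delta). \tag{21}
$$

By (16) and (12), $\Lambda'(\tilde\theta)\ge\delta_*-o_P(\delta)$. Proposition 1 now yields $\tilde\theta-\hat\theta\ge(1-o_P(1))\delta_*/(\gamma_2\ell)$, which proves (i).

(ii) For each curve put $x^*=\hat x_{\hat\theta}+v_{\hat\theta}$ and $z=T^*y-Bx^*=Sx^*+T^*(y-Tx^*)$. On the original scale, $g$ is the function $x^*$ plus point masses $(y_n-x^*(t_n))/N$ at the sample points. By (18),

$$
u=C_\theta B(\hat x_\theta-\hat x_{\hat\theta}-v_{\hat\theta}).
$$

We have $\partial_\theta\hat x_\theta=-v_\theta+P_\theta Bv_\theta$, so $\|B\,\partial_\theta\hat x_\theta\|\lesssim\|Bv_\theta\|$. Since $[B]^2\lesssim\delta$, Lemma 2 gives, uniformly on $\Theta$,

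$$
\|u+Bv_0\|_M=(|\theta|+|\hat\theta|)\,O_P(\delta^{1/2}).
$$

By (19), Lemma 1 applies with $\tau=\delta$. At $\tilde\theta$ we get $\|Du+Wv_{\tilde\theta}\|_M=o_P(\delta^{1/2})$, by (8) and Lemma 2 applied to $Y$, $W$ and $(I-DD^*)W$. The negative square in (19) is then $o_P(\delta)$. So (21) holds with equality, and Lemma 1 completes the proof. □

For fixed $\lambda_0$, the condition $\mathrm{dist}_*\to0$ reads $M=o(N^{4k-2-1/(2k)})$ when $q=2k$, and $M=o(N^{4-3/(2k)})$ when $q=2<2k$. These are the first two rows of the table.

**Remark.** The pilot value $\hat\theta$ in (ii) is needed only for the constant. Any bounded nonrandom value $\theta_*$ gives a linear embedding of optimal order. Indeed, $v_{\theta_*}$ and $\hat x_{\theta_*}-\hat x_0=(1-\mathrm e^{\theta_*})P_{\theta_*}v_0$ are centred with uniformly bounded covariance operators. Since $\|B\|_{\rm HS}^2\lesssim\delta$, we still have $\sup_\Theta\|u\|_M^2=O_P(\delta)$. By (19) and Lemma 1, $\mathrm{dist}=O_P(\mathrm{dist}_*)$.

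### 4.1. Natural boundary conditions

We now turn to the sum form. Call an embedding *local* if, on the original scale, $g=\sum_ny_n\phi_n$ with $\sum_n\phi_n=1$, and the following holds for a fixed integer $n_0$. Each $\phi_n$ is bounded by $n_0$ and supported within $n_0/N$ of $t_n$. For $n_0<n\le N-n_0$ we have $\phi_n(t)=\phi(N(t-t_n))$, where $\phi$ is a fixed function supported in $[-n_0,n_0]$ whose integer translates sum to one. Step functions, linear interpolation and local polynomial interpolation are examples.

**Theorem 3.** *Let $k\ge2$ and impose the natural conditions at both ends. Let $\lambda_0$ be fixed, and let the polynomial parts of the curves be uniformly bounded. In the sum form, every local embedding and every stationary point satisfy $\mathrm{dist}\ge(1-o_P(1))\,\mathrm{dist}_*$. For the original method, stationary points with $\tilde\theta\in\Theta$ exist with probability tending to one, attain this bound, and satisfy*

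$$
\tilde\theta-\hat\theta=(1+o_P(1))\,\frac{k}{3(2k-1)\sin(\pi/2k)}\,\frac{\ell}{N^2}.
$$

*Proof.* Here $\delta\sim\varepsilon^2$ and $\mathrm E|y|^2\lesssim N$. Also $\ell\varepsilon^{1/2}\to0$, since $\varepsilon\asymp\ell^{1-2k}$. After rescaling, the embedding is $g=\mathscr Ey=\varepsilon^{-1/2}\sum y_n\phi_n$, and

$$
\|\mathscr Ey\|_{L^2}\lesssim|y|,\qquad\|\mathscr ETf-f\|_{L^2}\lesssim\varepsilon\|f'\|_{L^2}.
$$

On $\Theta$, the functions $f_\theta$, $\hat x_\theta$ and their $\theta$-derivatives have norm $O(|y|)$. The sum form adds to $\tilde Q$ the average $R$ of $\mathrm e^\theta\nu(\psi_\theta^2)$ over the curves, where $\psi_\theta=Df_\theta$. We show that Theorem 2 permits this term.

Let each of $\psi,\chi$ be $\psi_\theta$ or $\dot\psi_\theta$. By the natural conditions, their derivatives of order below $k$ vanish at both ends. So (6) gives $\nu(\psi\chi)=\varepsilon^k\int\beta\,(\psi\chi)^{(k)}$. Since $\psi_\theta^{(k)}=(-1)^k\mathrm e^{-\theta}(g-f_\theta)$, the function $\psi^{(k)}$ is a bounded multiple of $g$ plus a function of $H^1$ norm $O(|y|)$. In particular, $\|\psi\|_{H^k}\lesssim|y|$.

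For $n_0<n\le N-n_0$ we have $\int\beta\phi_n=0$, because $\beta$ has mean zero and the translates of $\phi$ sum to one. For the other $n$, the function $\chi$ vanishes within $O(\varepsilon)$ of $t_n$. In both cases $|\int\beta\phi_n\chi|\lesssim\varepsilon^{3/2}\|\chi'\|_{L^2(I_n)}$, for an interval $I_n\ni t_n$ of length $O(\varepsilon)$. Summation gives $|\int\beta g\chi|\lesssim\varepsilon|y|\,\|\chi'\|_{L^2}$. Applying (5) to all remaining terms in the Leibniz expansion, we obtain

$$
|\nu(\psi\chi)|\lesssim\varepsilon^{k+1}|y|\,\bigl(\|\psi\|_{H^{k-1}}+\|\chi\|_{H^{k-1}}\bigr). \tag{22}
$$

By (11) and $\|(I-S)f\|\le\|Df\|$, we have $\|DSf\|_{H^k}\lesssim\|Df\|$ for $f\in V$. The identity $C_\theta=\mathrm e^{-\theta}I+(1-\mathrm e^{-\theta})SC_\theta$ therefore bounds both Sobolev norms in (22) by a multiple of $\|\psi_0\|_{H^{k-1}}$. From $y=r_0+T\hat x_0$ we get

$$
\psi_0=DJ^*\mathscr Er_0+DJ^*(\mathscr ET\hat x_0-\hat x_0)+DS\hat x_0 .
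$$

Each term has mean square $O(\ell)$ in $H^{k-1}$. For the first, use (a), (11) and $\operatorname{Cov}r_0\le I$. For the second, the bound is $O(\varepsilon^2N)$. For the third, (17) gives $\mathrm E\|D\hat x_0\|^2=\mathrm E\,y^\top H_0(I-H_0)y=\sum h_j$. Hence

$$
\mathrm E\sup_\Theta(|R|+|R'|)\lesssim\varepsilon^{k+1}(N\ell)^{1/2}=\ell\varepsilon^{k+1/2}=o(\delta),
$$

and the lower bound follows from Theorem 2.

For linear interpolation, $\int\phi_n=\varepsilon$ for all $n$. Thus

$$
\langle z-T^*y,f\rangle=\varepsilon^{-1/2}\sum_ny_n\int\phi_n\,\bigl(f-f(t_n)\bigr).
$$

For $1<n<N$, the integral is $O(\varepsilon^{5/2}\|f''\|_{L^2(I_n)})$ by the symmetry of $\phi_n$. For $n=1,N$ it is $O(\varepsilon^2\sup|f'|)$. By (18) and $\|B\|\lesssim\varepsilon^2$,

$$
\|u\|+\|\dot u\|\lesssim\varepsilon^2|y|+\varepsilon^{3/2}(|y_1|+|y_N|),
$$

where $y_1,y_N$ are the first and last readings of the curve. Therefore $\mathrm E\sup_\Theta(U+|U'|)\lesssim\ell\varepsilon^3=o(\delta)$. Lemma 1 and (12) give $\gamma_2\ell(\tilde\theta-\hat\theta)=(\kappa+o_P(1))\varepsilon^2$ and $\mathrm{dist}=(1+o_P(1))\,\mathrm{dist}_*$. Inserting (15) gives the stated constant. □

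### 4.2. Brownian motion

For Brownian motion the situation is different: the original method has a much larger bias, and it can be removed completely. Put

$$
a=(N\lambda)^{-1/2},\qquad F(\lambda)=\Bigl(\frac{\sinh(a/2)}{a/2}\Bigr)^2 .
$$

The map $\lambda\mapsto\lambda/F(\lambda)=1/(4N\sinh^2(a/2))$ is an increasing bijection of $(0,\infty)$.

**Theorem 4.** *Let $k=1$ with boundary conditions $f(0)=f'(1)=0$, and use the sum form.*

*(i) Let $g_m$ be the step function equal to $y_{mn}$ on $((n-1)/N,n/N)$. For all $N$, $M$, $\lambda$ and all data,*

$$
\tilde d(\lambda)=d\bigl(\lambda/F(\lambda)\bigr),\qquad\tilde Q(\lambda)=Q\bigl(\lambda/F(\lambda)\bigr).
$$

*(ii) For the original method, stationary points with $\tilde\theta\in\Theta$ exist with probability tending to one and satisfy*

$$
\tilde\theta-\hat\theta=(1+o_P(1))\,\frac\varepsilon3,\qquad\mathrm{dist}^2=(1+o_P(1))\,\frac{M}{72\,\lambda_0^{3/2}N^{1/2}} .
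$$

*Proof.* Use the coordinate $x=Nt$, with $t\in[0,1]$. For one curve $y$ we have $f-a^{-2}f''=g$, and its contribution to $\tilde Q$ is the squared length of the vector

$$
\bigl\{y_n-f(n-\tfrac12),\ a^{-1}f'(n-\tfrac12)\bigr\}_{n=1}^N\in\mathbb R^{2N}. \tag{23}
$$

Extend $y$ and $g$ to the line, oddly about $0$ and evenly about $N$. Then $f$ is the convolution of $g$ with $\frac a2\mathrm e^{-a|x|}$.

Here $z^\top\Omega z=N\bigl(2z_1^2+\sum_{n<N}(z_{n+1}-z_n)^2\bigr)$. The eigenvectors are $\sin(\alpha(n-\frac12))$ for $\alpha=(j-\frac12)\pi/N$, $j=1,\ldots,N$. The eigenvalues are $4Nw$, where $w=\sin^2(\alpha/2)$. The vectors $\cos(\alpha(n-\frac12))$ are also mutually orthogonal, and have the same lengths as the sine vectors. Put $\rho=\sinh^2(a/2)$. Summing geometric series gives

$$
\sum_{n\in\mathbb Z}\mathrm e^{-a|n|+\mathrm i\alpha n}=\frac{\sqrt{\rho(1+\rho)}}{\rho+w},\qquad
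\sum_{n\in\mathbb Z+1/2}\mathrm e^{-a|n|+\mathrm i\alpha n}=\frac{\sqrt{\rho(1-w)}}{\rho+w}. \tag{24}
$$

(i) The kernel has integral $1-\mathrm e^{-a/2}$ over the unit cell centred at zero. Its integral over the unit cell centred at $n$ is $\sqrt\rho\,\mathrm e^{-a|n|}$ when $|n|\ge\frac12$. Also, $f'$ is the convolution of the kernel with the jumps of $g$. For $y_n=\sin(\alpha(n-\frac12))$, it follows from (24) that the two components of (23) are

$$
\frac{w\sqrt{1+\rho}}{\rho+w}\sin\bigl(\alpha(n-\tfrac12)\bigr),\qquad\frac{\sqrt{\rho w(1-w)}}{\rho+w}\cos\bigl(\alpha(n-\tfrac12)\bigr). \tag{25}
$$

The squares of the two coefficients add up to $w/(\rho+w)$. The exact quadratic form has eigenvalue $w/(a^2/4+w)$, and passing from $\lambda$ to $\lambda/F$ replaces $a^2/4$ by $\rho$. This proves the identity for $\tilde Q$.

The product formula for $\cosh$ gives $\tilde d=\log\cosh(Na)$, as in [5]. The numbers $\cos\alpha$ are the zeros of the $N$th Chebyshev polynomial, so

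$$
\exp d(\lambda/F)=\prod_\alpha\Bigl(1+\frac\rho w\Bigr)=\prod_\alpha\frac{\cosh a-\cos\alpha}{1-\cos\alpha}=\cosh(Na).
$$

(ii) First let $g$ be the linear interpolant of the extended data. For an eigenvector, $g''$ has point masses $-4wy_n$ at the sample points, and $g-f$ is the convolution of the kernel with $-a^{-2}g''$. The derivative $g'$ is constant between sample points. By (24), both components in (25) are now multiplied by $2\sqrt\rho/a=F^{1/2}$. The quadratic form is therefore $F\,Q(\lambda/F)$.

The original embedding exceeds this interpolant by $y_1(1-2x)$ on $[0,\frac12]$, and agrees with it on $[\frac12,N]$. The Green's function is $a\sinh(ax')\cosh(a(N-x))/\cosh(aN)$ for $x'\le x$. So for $x\ge\frac12$ the function $f$ changes by

$$
y_1\,(F^{1/2}-1)\,\frac{\cosh(a(N-x))}{\cosh(aN)} .
$$

Since $a=\varepsilon\mathrm e^{-\theta/2}$, the resulting change in (23) and its $\theta$-derivative have length $O(\varepsilon^{3/2}|y_1|)$ on $\Theta$. The reading $y_1$ has bounded variance. The factor $F$ and the coefficients in (25) have bounded logarithmic derivatives in $\theta$. Hence the unperturbed vector and its derivative have mean square $O(N)$, and

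$$
\tilde Q=F\,Q(\lambda/F)+R,\qquad\sup_\Theta(|R|+|R'|)=O_P(\varepsilon^{3/2}N^{1/2})=o_P(\ell\varepsilon).
$$

Now $F=1+\varepsilon^2\mathrm e^{-\theta}/12+O(\varepsilon^4)$, and this expansion may be differentiated. By Proposition 1, both $Z$ and $-Z'$ equal $(1+o_P(1))\,\ell\varepsilon\,\mathrm e^{-\theta}/12$, uniformly on $\Theta$. Apply Lemma 1 with $\tau=\ell\varepsilon$, noting that $\delta=o(\tau)$ and $\gamma_2=\frac14$. This gives $\tilde\theta-\hat\theta\sim\varepsilon/3$ and $\mathrm{dist}^2\sim M\ell\varepsilon^2/72$ in probability, as claimed. □

**Example.** For $N=1000$, $\ell=100$ and $M=300$, the leading term in (ii) is about two standard errors. With the step function embedding, the approximate likelihood has exactly the right maximum value and the right estimate of $\sigma^2$. The exact estimate of $\lambda$ is then $\tilde\lambda/F(\tilde\lambda)$.

**Remark.** For the sum form, the lower bound has been proved only under the assumptions of Theorem 3, and some restriction is necessary. For Brownian motion the uncorrected step function embedding gives $\tilde\theta-\hat\theta\sim\varepsilon^2/12$ in the sum form. This has the order found in Theorem 2, but is smaller than the optimal value $11\varepsilon^2/48$ for the integral form.
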